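\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Sone}{\mathbb S^1}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Hb}{\mathcal H^\beta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Density estimation for interval-censored circular data]{Minimax density estimation for interval-censored circular data and the dynamics of the censoring arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

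\begin{abstract}
We estimate the density of a circular random variable, of Sobolev smoothness $\beta>1/2$, when the data give only an independent random arc and whether the variable fell in it. Suppose that the start of the arc has a density bounded above and below, and that the end is obtained from the start by an independent random smooth diffeomorphism, called the rule. We prove that the current status rate $n^{-2\beta/(2\beta+3)}$ is attainable unless the rule almost surely preserves a fixed probability measure. For finitely many analytic rules we determine the minimax rate and the adaptive rate in every case except that of non-Diophantine rotation numbers. The rate can be polynomially slower than on the line. It is then set by the multiplicity of a periodic orbit or by the arithmetic of the rotation numbers. These results rest on matching nonasymptotic lower and upper bounds that hold for every independent censoring by a recorded partition into arcs, with or without exact observations. The estimators do not use the censoring law.
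\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Times of day, dates in the year and compass directions are points of a circle, and they are often not seen exactly. A trap set during part of the day, or a detector facing one sector, reveals only whether the point belongs to a known arc. This paper asks how well a density can be recovered from such data.

On the real line, interval censoring is a classical subject; see Groeneboom \& Jongbloed (2014). Every inspection time $t$ gives a noisy reading of the distribution function $F(t)$. So as soon as one inspection time has a density bounded below, a density of smoothness $\beta$ can be estimated at the current status rate $n^{-2\beta/(2\beta+3)}$ for the mean integrated squared error (MISE). Further inspections can only help. For instance, two inspection times that may be arbitrarily close gain a logarithm in the estimation of $F$ (Birg\'e (1999), Groeneboom \& Ketelaars (2011)).

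On the circle, Jammalamadaka \& Mangalam (2009) proposed a model in which the variable is seen exactly when it falls in a random window. Conanec (2025) studied density estimation in that model. Conanec, Lacour \& Pham Ngoc (2025) proved that the uncensored rate $n^{-2\beta/(2\beta+1)}$ is minimax there, and attained it adaptively, provided that the probability of lying in the window is bounded below over the circle. They also point out that the other usual censoring schemes have no established circular version. For interval censoring, the difficulty is that the circle has no origin. An arc $[L,U]$ gives a noisy reading of $F(U)-F(L)$ and of nothing else, so two points can be compared only through chains of arcs laid end to end.

We show that these chains decide the rate. Let $\beta>1/2$, let $L$ have a density bounded above and below, and let $U=T(L)$, where $T$ is a random smooth diffeomorphism independent of $L$. Our first main result (Theorem~\ref{dichotomy}) is that the current status rate is attainable unless $T$ almost surely preserves a fixed probability measure. The second (Theorem~\ref{classification}) treats the case where $T$ takes finitely many analytic values, and classifies the rates according to the group they generate. If the group is finite, the density is not identifiable. If it is infinite and has a finite orbit, the minimax rate is
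\[
n^{-2\beta/(2\beta+\max(3,2\mu))},
\]
where $\mu$ is a multiplicity attached to the finite orbits. Any other group with an invariant probability measure is conjugate to a group of rotations, and we compute the rate when the rotation numbers are Diophantine. In each of these cases we also find the price of not knowing $\beta$. For example, if the arcs have $N$ possible lengths forming a badly approximable vector, then one length loses a power of $n$ against the current status rate, two lose a power of $\log n$, and three or more lose nothing.

To obtain these results we first characterize the minimax and adaptive risks, up to constants, for every independent censoring by a recorded partition into arcs (Theorems~\ref{lower}, \ref{upper} and~\ref{adaptive}). This step needs neither positivity nor identifiability, and it includes the window model. Our estimator starts from the least squares contrast of Conanec, Lacour \& Pham Ngoc, extended so that it also uses the censored observations.

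The closest earlier work on the rates is that of Johnstone \& Raimondo (2004) on boxcar deconvolution in Gaussian white noise. That problem is the analogue of arcs of one fixed length. The role of Diophantine approximation, and the exponent $\beta/(\beta+2)$ for a badly approximable length, are their discoveries. De Canditiis \& Pensky (2006) studied several boxcars. Those problems are diagonal in the Fourier basis, whereas ours in general is not. The principle behind our general bounds, that linear estimators are nearly minimax on ellipsoids, comes from Pinsker (1980) and Donoho, Liu \& MacGibbon (1990). It was extended to general linear observations by Juditsky \& Nemirovski (2018) and Pathak, Wainwright \& Xiao (2023). Polyanskiy \& Wu (2019) give a counterpart for linear functionals that covers interval censoring on the line.

Section~\ref{model} sets up the model and Section~\ref{seclower} states the lower bounds. Section~\ref{secest} builds the estimators and bounds their risks. Section~\ref{secrates} contains the main results on the rates, with examples. Proofs are gathered in Section~\ref{proofs}.

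\section{Definition of the model}\label{model}

\subsection{Circular context}

We take $\Sone=\mathbb R/\mathbb Z$, and $[x,y]$ is the arc that runs from $x$ to $y$ in the positive direction. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and scalar product of $\mathbb L^2(\Sone)$, and let $c_k(v)$ be the Fourier coefficients of $v$. We write $\Hb$ for the space of real functions $v$ with $\int v=0$ and
\[
|v|_\beta^2=\sum_{k\ne0}|k|^{2\beta}|c_k(v)|^2<\infty .
\]
The Sobolev class $W(\beta,R)$ is the set of probability densities $f$ with $|f-1|_\beta\le R$.

Throughout, $R>0$ and $1/2<\beta_-<\beta_+$ are fixed, $\beta\in[\beta_-,\beta_+]$ and $n\ge3$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{embed}
\|v\|_\infty\le C_0|v|_\beta\quad(v\in\Hb),\qquad C_0^2=2\sum_{k\ge1}k^{-2\beta_-}.
\end{equation}

\subsection{The censoring model}

A \emph{pattern} is a partition of $\Sone$ into finitely many arcs of positive length, some of which may be marked as \emph{windows}. Let $X$ have density $f$, and draw a random pattern independently of $X$. We record the pattern and the arc that contains $X$. If that arc is a window, we also record $X$. The data are $n$ independent records of this kind. The law of the pattern is called the \emph{censoring law}.

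Our main subject is the \emph{arc model}. Its pattern consists of $[L,U]$ and its complement, where $L\ne U$, and it has no window. One record is then
\[
(L,U,\Delta),\qquad \Delta=\mathbf 1_{\{X\in[L,U]\}}.
\]
Marking $[L,U]$ as a window gives the model of Jammalamadaka \& Mangalam. Interval censoring on the line corresponds to patterns that always have a cut at $0$.

Given a pattern and a function $v$, let $\Pi v$ equal $v$ on the windows, and equal the mean of $v$ over the arc on each other arc. Then $\Pi$ is an orthogonal projection of $\mathbb L^2(\Sone)$ that preserves integrals and does not increase $\|\cdot\|_\infty$. The value $(\Pi v)(X)$ can be computed from the record. The likelihood ratio of one record under $f$, relative to the uniform density, is $(\Pi f)(X)$. We define the \emph{information form}
\[
\I(v)=\E\|\Pi v\|^2\le\|v\|^2 .
\]
In the arc model, if $\ell\in(0,1)$ is the length of $[L,U]$ and $H$ is a primitive of $v\in\Hb$, then $H$ is periodic and
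\begin{equation}\label{arcinfo}
\I(v)=\E\,\frac{(H(U)-H(L))^2}{\ell(1-\ell)} .
\end{equation}

\section{Lower bound}\label{seclower}

Call a finite family $(v_j)$ in $\Hb$ \emph{admissible} if $\I(\sum_j\theta_jv_j)\le\sum_j\theta_j^2$ for all real $\theta_j$. For $\tau>0$ put
\[
V(\tau)=\sup_{(v_j)\text{ admissible}}\sum_j\big(\|v_j\|^2-\tau|v_j|_\beta^2\big),
\qquad
\Lambda(\tau)=\sup_{\I(v)\le1}\big(\|v\|^2-\tau|v|_\beta^2\big).
\]
Both lie in $[0,\infty]$. One may read $V(\tau)/n$ as the total variance needed to bring the squared bias down to $\tau$, and $\Lambda(\tau)/n$ as the variance in the worst direction. For $x\ge1$ set
\[
\psi_n(\beta,x)=\inf_{\tau>0}\Big\{\tau+\frac{V(\tau)+x\Lambda(\tau)}n\Big\},
\qquad r_n(\beta)=\psi_n(\beta,1),\qquad a_n(\beta)=\psi_n(\beta,\log n).
\]
In this section and the next, constants depend only on $\beta_-,\beta_+,R$, and on $\varepsilon$ where it appears. They do not depend on the censoring law.

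\begin{theorem}\label{lower}
For every censoring law, the following bounds hold for all estimators $\hat f$, including those that use this law.
\begin{enumerate}
\item[(a)] $\sup_{f\in W(\beta,R)}\E_f\|\hat f-f\|^2\ge c\,r_n(\beta)$.
\item[(b)] Let $\varepsilon>0$ and $n\ge n_0$. If the MISE of $\hat f$ at the uniform density is at most $n^{-\varepsilon}a_n(\beta)$, then $\sup_{f\in W(\beta,R)}\E_f\|\hat f-f\|^2\ge c\,a_n(\beta)$.
\end{enumerate}
\end{theorem}

Section~\ref{prooflower} contains the proof. The uniform density belongs to every Sobolev class. By (b), an estimator whose risk on some smoother class is polynomially smaller than $a_n(\beta)$ cannot improve on $a_n(\beta)$ over $W(\beta,R)$.

\section{Estimator and results}\label{secest}

\subsection{Estimation procedure}

Let $E_n$ be the space of trigonometric polynomials of mean zero and degree at most $n^2$. We identify it with $\mathbb R^{2n^2}$ through its orthonormal basis $(\varphi_\lambda)$ of sines and cosines. Let $D$ be the diagonal matrix with ${}^tvDv=|v|_\beta^2$. If $\Pi_i$ is the projection of the $i$th record, put
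\[
\hat\Gamma_{\lambda\lambda'}=\frac1n\sum_{i=1}^n\langle\varphi_\lambda,\Pi_i\varphi_{\lambda'}\rangle,
\qquad
\hat Y_\lambda=\frac1n\sum_{i=1}^n(\Pi_i\varphi_\lambda)(X_i).
\]
The contrast ${}^tv\hat\Gamma v-2\,{}^tv\hat Y$ has expectation $\I(1+v-f)-\I(f-1)$. Its minimizer would be $\hat\Gamma^{-1}\hat Y$, and we replace the inverse by a regularized one.

For a positive semidefinite matrix $\Gamma$, and for $\tau>0$ and $x\ge1$, let $\Gamma_x=\Gamma+\frac xnD$ and
\begin{equation}\label{matrices}
M=\big[\Gamma_x^{-1/2}(I-\tau D)\Gamma_x^{-1/2}\big]_+,\qquad
Q=\Gamma_x^{1/2}M\Gamma_x^{1/2},\qquad
K=(\tau D+Q)^{-1}Q\,\Gamma_x^{-1}.
\end{equation}
Here $[\cdot]_+$ sets the negative eigenvalues to zero. When $\Gamma$ is diagonal, $K$ is $\Gamma_x^{-1}$ multiplied by Pinsker's weights. Now take $\Gamma=\hat\Gamma$ and define
\[
\hat\psi(\beta,x)=\min_\tau\Big\{\tau+\frac{\tr M+x\|M\|_{\op}}n\Big\},
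\qquad
\hat f_{\beta,x}=1+K\hat Y .
\]
The minimum is over the powers of $1/2$ in $[1/n,1]$, and $K$ is computed at the largest minimizer.

\subsection{MISE upper bound}

\begin{theorem}\label{upper}
For every censoring law,
\[
\sup_{f\in W(\beta,R)}\E_f\|\hat f_{\beta,1}-f\|^2\le C\,r_n(\beta).
\]
Hence the minimax risk has the order of $r_n(\beta)$. For a fixed censoring law, it tends to zero if and only if $f$ is identifiable in $W(\beta,R)$.
\end{theorem}

This is proved in Section~\ref{proofupper}.

\subsection{Adaptive estimation procedure}

We use the method of Lepski (1990), in the form of intersected confidence sets due to Goldenshluger \& Nemirovski (1997). Let $x_n=48\log n$, and let $\beta_j=\beta_-+j/\log n$, $j\ge0$, run through $[\beta_-,\beta_+]$. Let $B_j\subset E_n$ be the closed ball with center $\hat f_{\beta_j,x_n}-1$ and squared radius $\kappa\hat\psi(\beta_j,x_n)$. Intersect $\{v\in E_n:\|v\|\le R\}$ successively with $B_0,B_1,\dots$, and keep the last nonempty intersection. Define $\tilde f$ as $1$ plus its element of least norm.

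\begin{theorem}\label{adaptive}
There is a choice of $\kappa$, depending only on $\beta_-$ and $R$, such that for every censoring law and every $\beta\in[\beta_-,\beta_+]$,
\[
\sup_{f\in W(\beta,R)}\E_f\|\tilde f-f\|^2\le C\,a_n(\beta).
\]
\end{theorem}

The proof is also in Section~\ref{proofupper}. The estimator $\tilde f$ uses $\beta_\pm$ and $R$, but neither $\beta$ nor the censoring law. In view of Theorem~\ref{lower}(b), we call $a_n(\beta)$ the adaptive rate.

\section{Rates of convergence in the arc model}\label{secrates}

We now evaluate $r_n$ and $a_n$. In this section the constants in $\lesssim$ and $\asymp$ may depend on $\beta$ and on the censoring law.

\subsection{Arcs whose length is unrelated to their position}

For a sequence $J=(J_k)_{k\ge1}$ of nonnegative numbers, put
\[
\Psi_n(J,x)=\inf_{m\ge1}\Big\{m^{-2\beta}+\frac1n\sum_{1\le k<m}\frac1{J_k}+\frac xn\max_{1\le k<m}\frac1{J_k}\Big\},
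\]
where $1/0=\infty$ and an empty maximum is $0$.

\begin{proposition}\label{homogeneous}
Let $\nu$ be a probability measure on $(0,1)$. Suppose that $(L,\ell)$ has a density with respect to $\mathrm dl\,\nu(\mathrm dt)$ that lies between two positive constants. Then
\[
\psi_n(\beta,x)\asymp\Psi_n(J,x),\qquad J_k=\frac1{k^2}\int\frac{\sin^2(\pi kt)}{t(1-t)}\,\nu(\mathrm dt).
\]
In particular, if $(L,U)$ has a Lebesgue density between two positive constants, then
\[
r_n(\beta)\asymp a_n(\beta)\asymp(n\log n)^{-2\beta/(2\beta+3)}.
\]
\end{proposition}

See Section~\ref{proofdiag} for the proof. The last statement covers independent von Mises endpoints.

\subsection{Arcs given by a rule}

We next let the length depend on the position, in such a way that an arc which starts later ends later. All diffeomorphisms below preserve orientation.

\medskip\noindent
\textit{Assumption} (B): $L$ has a density between two positive constants, and $U=T(L)$, where $T$ is a random $C^\infty$ diffeomorphism of $\Sone$ without fixed points, independent of $L$.

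\begin{theorem}\label{dichotomy}
Suppose that (B) holds and that no fixed probability measure on $\Sone$ is almost surely invariant under $T$. Then
\[
r_n(\beta)\le a_n(\beta)\lesssim n^{-2\beta/(2\beta+3)}.
\]
If, in addition, $U$ has a bounded density and $\ell$ is bounded away from $0$ and $1$, then these three quantities have the same order.
\end{theorem}

To describe what happens when there is an invariant measure, suppose that $T$ takes finitely many values $T_1,\dots,T_N$, each with positive probability. Let $\G$ be the group they generate. The orbit of a point under $\G$ is the set of points joined to it by a chain of arcs.

If the orbit of $p$ is finite, let $\mu_p$ be the smallest order of the zero of $S-\id$ at $p$, among the $S\in\G$ that fix $p$. Let $\mu$ be the largest of these numbers. Thus $\mu_p=1$ means that $p$ is a hyperbolic fixed point of some $S\in\G$, that is, $S(p)=p$ and $S'(p)\neq1$.

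For $\alpha\in\mathbb R^N$, let $d_k$ be the distance from $k\alpha$ to $\mathbb Z^N$ in the maximum norm. The vector $\alpha$ is \emph{Diophantine} if $d_k\ge ck^{-s}$ for some $c,s>0$ and all $k\ge1$. It is \emph{badly approximable} if one can take $s=1/N$.

\begin{theorem}\label{classification}
Suppose that (B) holds and that $T$ takes finitely many values, all real analytic. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] $\G$ preserves no probability measure. Then $r_n(\beta)\asymp a_n(\beta)\asymp n^{-2\beta/(2\beta+3)}$.
\item[(ii)] $\G$ is infinite and has a finite orbit. Then $1\le\mu<\infty$. If $\mu=1$, the rates are those of (i). If $\mu\ge2$, then
\[
r_n(\beta)\asymp n^{-\beta/(\beta+\mu)},\qquad a_n(\beta)\asymp\Big(\frac{\log n}n\Big)^{\beta/(\beta+\mu)}.
\]
\item[(iii)] $\G$ preserves a probability measure and has no finite orbit. Then one homeomorphism conjugates $T_1,\dots,T_N$ to rotations, by angles $\alpha=(\alpha_1,\dots,\alpha_N)$. If $\alpha$ is Diophantine, then
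\[
\psi_n(\beta,x)\asymp\Psi_n(J,x),\qquad J_k=d_k^2/k^2.
\]
\item[(iv)] $\G$ is finite. Then $f$ is not identifiable and $r_n(\beta)\asymp a_n(\beta)\asymp1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{arithmetic}
In case (iii), if $\alpha$ is badly approximable, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Number of rules & Minimax rate $r_n(\beta)$ & Adaptive rate $a_n(\beta)$\\
\hline
$N=1$ & $n^{-\beta/(\beta+2)}$ & $(\log n/n)^{\beta/(\beta+2)}$\\
$N=2$ & $(\log n/n)^{2\beta/(2\beta+3)}$ & $(\log n/n)^{2\beta/(2\beta+3)}$\\
$N\ge3$ & $n^{-2\beta/(2\beta+3)}$ & $n^{-2\beta/(2\beta+3)}$\\
\hline
\end{tabular}
\end{center}
In case (iii) with $N=1$, if the irrationality exponent $\mu(\alpha)$ is finite, then
\[
\limsup_{n\to\infty}\frac{\log r_n(\beta)}{\log n}=-\frac{\beta}{\beta+\mu(\alpha)}.
\]
\end{corollary}

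Here $\mu(\alpha)$ is the supremum of the $s$ such that $d_k<k^{1-s}$ for infinitely many $k$. It plays the same part as the multiplicity in case (ii). These three results are proved in Sections~\ref{proofkey} and~\ref{proofmain}.

One case is not evaluated: case (iii) with $\alpha$ not Diophantine. Proposition~\ref{homogeneous} settles it when the rules are rotations. For other rules the conjugacy need not be smooth, and we have only the characterization of Sections~\ref{seclower} and~\ref{secest}.

\subsection{Examples}

Half circles, $T(x)=x+\frac12$, fall under (iv). Now perturb them to
\[
T(x)=x+\tfrac12+b\sin^\mu(4\pi x),\qquad \mu\in\{1,2,\dots\},\quad 0<b<\frac1{4\pi\mu}.
\]
The periodic points are the multiples of $1/4$, and $T\circ T-\id$ vanishes there to order $\mu$. So every exponent in (ii) occurs, for arcs arbitrarily close to half circles.

If $T_1$ is an irrational rotation, its only invariant probability measure is the Lebesgue measure. Adding a second rule that is not a rotation, with any positive probability, therefore leads to Theorem~\ref{dichotomy} and to the current status rate.

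Finally, the slow rates are due to the absence of an origin. If a cut at $0$ is added to every pattern, then
\[
\I(v)\ge4\E(H(L)-H(0))^2\gtrsim\sum_{k\neq0}k^{-2}|c_k(v)|^2
\]
under (B). Lemma~\ref{diagonal} below then gives $a_n(\beta)\lesssim n^{-2\beta/(2\beta+3)}$, whatever the rule.

\section{Proofs}\label{proofs}

\subsection{Notation and a first lemma}

We write $\preceq$ for the order on symmetric matrices and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Multiplying an admissible family by an orthogonal matrix preserves admissibility, $\sum\|v_j\|^2$ and $\sum|v_j|_\beta^2$. So we may always assume that the family is orthogonal for one quadratic form of our choice.

\begin{lemma}\label{basic}
\textup{(a)} Let $\mathcal T$ be a linear map from $\Hb$ to a Hilbert space, with $\|\mathcal Tv\|^2\le\I(v)$. Let $\K$ be a bounded operator such that $\|v\|^2\le\tau|v|_\beta^2+\|\K\mathcal Tv\|^2$ for all $v$. Then $V(\tau)\le\|\K\|_{\HS}^2$ and $\Lambda(\tau)\le\|\K\|_{\op}^2$.

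\textup{(b)} $\Lambda(\tau)\le V(\tau)\le2\tau^{-1/(2\beta)}\Lambda(\tau)$.

\textup{(c)} $1/n\le\psi_n(\beta,x)\le1$.
\end{lemma}

\begin{proof}
(a) For an admissible family, $\theta\mapsto\mathcal T\sum\theta_jv_j$ is a contraction. Hence $\sum\|\K\mathcal Tv_j\|^2\le\|\K\|_{\HS}^2$. The bound on $\Lambda$ is immediate.

(b) The first inequality is clear. For the second, take the family orthogonal for $\|\cdot\|^2-\tau|\cdot|_\beta^2$. This form is positive definite on the span of the members where it is positive. Their number is thus at most $\#\{k\ne0:\tau|k|^{2\beta}<1\}$, and each contributes at most $\Lambda(\tau)$.

(c) We have $V(1)=0$. The function $\sqrt2\cos(2\pi\cdot)$ shows that $V(\tau)\ge1-\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{prooflower}

Let $R_0=\min(R,1/(2C_0))$. By \eqref{embed}, if $|h|_\beta\le R_0$ then $1+h\in W(\beta,R)$ and $1+h\ge1/2$.

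Fix $\tau$ and an admissible family with $\sum(\|v_j\|^2-\tau|v_j|_\beta^2)>0$. Make it orthogonal for $|\cdot|_\beta$ and discard its zero members. Put $s=\sum\|v_j\|^2$, so that $\sum|v_j|_\beta^2\le s/\tau$, and put $t^2=\min(1/n,R_0^2\tau/s)$. If all $|\theta_j|\le t$, then $f_\theta=1+\sum\theta_jv_j$ satisfies $|f_\theta-1|_\beta\le R_0$.

The Fisher information of one record in the direction $a$ is
\[
\E\int\frac{(\Pi\sum a_jv_j)^2}{\Pi f_\theta}\le2\sum a_j^2 .
\]
Draw the $\theta_j$ independently from the density $t^{-1}\cos^2(\pi\theta/2t)$ on $[-t,t]$, whose information is $\pi^2/t^2$. The van Trees inequality (Gill \& Levit (1995)) gives, for any estimator $\hat\theta$,
\[
\E\big[(\hat\theta-\theta)\,{}^t(\hat\theta-\theta)\big]\succeq(2n+\pi^2/t^2)^{-1}I\succeq\frac{t^2}{12}I .
\]
Apply this to the coordinates of the orthogonal projection of $\hat f-1$ on the span of the $v_j$. The Bayes MISE is at least $t^2s/12$. Taking the supremum over families, we obtain
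\begin{equation}\label{lowertau}
\sup_{f\in W(\beta,R)}\E_f\|\hat f-f\|^2\ge\frac1{12}\min\Big(R_0^2\tau,\frac{V(\tau)}n\Big).
\end{equation}
For $\tau=r_n(\beta)/2$, the definition of $r_n$ and the bound $\Lambda\le V$ give $V(\tau)/n\ge r_n(\beta)/4$. This proves (a).

For (b) we follow the two-point argument of Brown \& Low (1996). Write $a_n=a_n(\beta)$ and take $\tau=a_n/3$. If $V(\tau)/n\ge a_n/3$, then \eqref{lowertau} is enough. Otherwise $\Lambda(\tau)\ge na_n/(3\log n)$, so there is $v$ with
\[
\I(v)\le1,\qquad\tau|v|_\beta^2\le\|v\|^2,\qquad\|v\|^2\ge\frac{na_n}{4\log n}.
\]
Let $c_1=\min(\varepsilon/8,R_0^2/3)$, and let $h$ be a multiple of $v$ with $\|h\|^2=c_1a_n$. Then $|h|_\beta\le R_0$ and $n\I(h)\le\frac\varepsilon2\log n$. Under the uniform density, the likelihood ratio of $1+h$ has second moment $(1+\I(h))^n\le n^{\varepsilon/2}$. By the Cauchy--Schwarz inequality, for $n\ge n_0$,
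\[
\E_{1+h}\|\hat f-1\|\le(n^{-\varepsilon/2}a_n)^{1/2}\le\|h\|/2 .
\]
So the MISE at $1+h$ is at least $c_1a_n/4$. \qed

\subsection{Upper bounds}\label{proofupper}

\subsubsection{Two lemmas on the estimator}

In \eqref{matrices}, let $(e_j)$ be orthonormal eigenvectors for the positive eigenvalues of $M$, and put $v_j=\Gamma_x^{-1/2}e_j$. Then
\begin{equation}\label{eigen}
{}^tv_i\Gamma_xv_j=\mathbf 1_{\{i=j\}},\quad\text{and the positive eigenvalues of $M$ are }\|v_j\|^2-\tau|v_j|_\beta^2 .
\end{equation}

\begin{lemma}\label{matrix}
The matrices in \eqref{matrices} satisfy
\begin{gather*}
\tr(K\Gamma\,{}^tK)\le\tr M,\qquad\|K\Gamma\,{}^tK\|_{\op}\le\|M\|_{\op},\qquad\|KD^{1/2}\|_{\op}^2\le\frac nx\|M\|_{\op},\\
\|(I-K\Gamma)D^{-1/2}\|_{\op}\le\sqrt\tau+\sqrt{x\|M\|_{\op}/n}.
\end{gather*}
\end{lemma}

\begin{proof}
By the definition of $M$ we have $I-\tau D\preceq Q$. So $\Sigma=\tau D+Q$ satisfies $\Sigma\succeq I$. Let $B=\Sigma^{-1}\Gamma_x^{1/2}M^{1/2}$. Then $B\,{}^tB=\Sigma^{-1}Q\Sigma^{-1}\preceq\Sigma^{-1}\preceq I$ and $K\Gamma_x{}^tK=BM\,{}^tB$. The first three bounds follow. For the last one, write
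\[
(I-K\Gamma)D^{-1/2}=\tau\Sigma^{-1}D^{1/2}+\frac xnKD^{1/2},
\]
and note that $\tau^2\Sigma^{-1}D\Sigma^{-1}\preceq\tau\Sigma^{-1}\preceq\tau I$.
\end{proof}

For $f\in W(\beta,R)$, let $h_n$ be the projection of $h=f-1$ on $E_n$. Then $\|h-h_n\|\le Rn^{-2\beta}\le R/n$.

\begin{lemma}\label{conditional}
Let $f\in W(\beta,R)$. Conditionally on the patterns, $\|\hat f_{\beta,x}-1-h_n\|^2$ has mean at most $C_1\hat\psi(\beta,x)$, and it exceeds $C_1\hat\psi(\beta,x)$ with probability at most $e^{-x}$. The constant $C_1$ depends only on $\beta_-$ and $R$.
\end{lemma}

\begin{proof}
We condition on the patterns, which fixes $\tau$, $M$ and $K$. We have $\E\hat Y=\hat\Gamma h_n+\rho$ with $\|\rho\|\le R/n$. Since $\|K\|_{\op}\le\|KD^{1/2}\|_{\op}$, Lemma~\ref{matrix} gives
\[
\|K\E\hat Y-h_n\|\le R\sqrt\tau+2R\sqrt{x\|M\|_{\op}/n}.
\]
Next, $K\hat Y=\sum_iZ_i$, where the $Z_i$ are independent and $\langle u,Z_i\rangle=n^{-1}(\Pi_i{}^tKu)(X_i)$. Therefore
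\[
\sum_i\E\langle u,Z_i\rangle^2\le\frac{\|f\|_\infty}n\,{}^tuK\hat\Gamma\,{}^tKu,
\qquad
\|Z_i\|\le\frac{C_0}n\|KD^{1/2}\|_{\op}\le C_0\sqrt{\frac{\|M\|_{\op}}{nx}} .
\]
Here $\|f\|_\infty\le1+C_0R$. Summing the first inequality over a basis proves the bound on the mean.

Talagrand's inequality (Klein \& Rio (2005)) has the following consequence. If $Z_i'$ are independent centered vectors with $\|Z_i'\|\le b$, then with probability at least $1-e^{-x}$,
\[
\Big\|\sum_iZ_i'\Big\|^2\le C\Big(\sum_i\E\|Z_i'\|^2+x\sup_{\|u\|=1}\sum_i\E\langle u,Z_i'\rangle^2+b^2x^2\Big),
\]
where $C$ is universal. For $Z_i'=Z_i-\E Z_i$, the right side is at most a constant times $(\tr M+x\|M\|_{\op})/n$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{upper}}

By Lemmas~\ref{conditional} and~\ref{basic}(c), it suffices to show that $\E\hat\psi(\beta,1)\le Cr_n(\beta)$.

Let $\Gamma=\E\hat\Gamma$, the matrix of $\I$ on $E_n$. Fix $\tau$ with $V(\tau)<\infty$, and form the nonrandom matrices $M$ and $K$ from $\Gamma$, $\tau$ and $x=1$. The family in \eqref{eigen} is admissible, so $\tr M\le V(\tau)$. The matrix $\hat\Gamma$ is an average of independent identically distributed matrices between $0$ and $I$, and each of these dominates its own square. Hence
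\[
\E\|K(\hat\Gamma-\Gamma)\|_{\HS}^2\le\frac1n\tr(K\Gamma\,{}^tK)\le\frac{V(\tau)}n .
\]
By Lemma~\ref{matrix}, $b=\|(I-K\hat\Gamma)D^{-1/2}\|_{\op}$ then satisfies $\E b^2\le3\tau+6V(\tau)/n$.

For all $v\in E_n$ we have $\|v\|^2\le2b^2|v|_\beta^2+2\|K\hat\Gamma v\|^2$. Let $\hat M$ be the matrix $M$ built from $\hat\Gamma$, $x=1$ and some $\tau'\ge2b^2$. By \eqref{eigen} and the argument of Lemma~\ref{basic}(a), with $\mathcal T=\hat\Gamma^{1/2}$, we get $\tr\hat M\le2\tr(K\hat\Gamma\,{}^tK)$. Also $\hat M=0$ whenever $\tau'=1$. Taking the smallest point $\tau'\geq\min(2b^2,1)$ of the grid, we find
\[
\hat\psi(\beta,1)\le4b^2+\frac2n+\frac4n\tr(K\hat\Gamma\,{}^tK).
\]
Take expectations and then the infimum over $\tau$. This proves the risk bound.

Two densities $f$ and $f+v$ give the same law to the records exactly when $\I(v)=0$. So identifiability means that $\I(v)>0$ for all nonzero $v\in\Hb$. It is clearly necessary for consistency. If it holds, then $\I$ is bounded below by a positive constant on $\{v:\|v\|=1,\ \tau|v|_\beta^2\le1\}$, which is compact in $\mathbb L^2$. So $\Lambda(\tau)$ and $V(\tau)$ are finite for every $\tau$, and $r_n(\beta)\to0$. \qed

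\subsubsection{Proof of Theorem~\ref{adaptive}}

Take $\kappa=C_1$, and write $x=x_n$ and $\Gamma=\E\hat\Gamma$. We first show that
\begin{equation}\label{event}
\hat\Gamma+\frac xnI\succeq\frac12\Gamma
\end{equation}
with probability at least $1-2/n$. This is trivial if $x\ge n$, so assume $x<n$.

The matrix Chernoff inequality (Tropp (2012)) concerns a sum of independent positive semidefinite matrices of size $d$, each of norm at most $b$. If the sum has mean $I$, its least eigenvalue is below $1/2$ with probability at most $de^{-1/(8b)}$. We apply it to
\[
(\Gamma+\tfrac xnI)^{-1/2}(\hat\Gamma+\tfrac xnI)(\Gamma+\tfrac xnI)^{-1/2},
\]
with $d=2n^2$ and $b=2/x$. This gives \eqref{event}.

Let $\beta_j\le\beta<\beta_j+1/\log n$. On $E_n$ we have $|v|_\beta^2\le e^4|v|_{\beta_j}^2$. On the event \eqref{event}, any family \eqref{eigen} built from $\hat\Gamma$ becomes admissible after division by $\sqrt2$. So for $\tau'\ge e^4\tau$, the matrix $M$ built from $\hat\Gamma$, $\beta_j$, $\tau'$ and $x$ satisfies $\tr M\le2V(\tau)$ and $\|M\|_{\op}\le2\Lambda(\tau)$, where $V$ and $\Lambda$ refer to $\beta$. Rounding to the grid as above gives $\hat\psi(\beta_j,x)\le Ca_n(\beta)$.

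If $f\in W(\beta,R)$, then $f\in W(\beta_i,R)$ for all $i\le j$. By Lemma~\ref{conditional}, $h_n$ lies in $B_0\cap\dots\cap B_j$ except with probability $(j+1)n^{-48}$. In that case $\tilde f-1\in B_j$, so $\|\tilde f-1-h_n\|^2\le4\kappa\hat\psi(\beta_j,x)$. The exceptional events have total probability at most $C/n$, and $\|\tilde f-f\|\le2R$ always. Since $a_n(\beta)\ge1/n$, the result follows. \qed

\subsection{Proof of Proposition~\ref{homogeneous}}\label{proofdiag}

For a $C^\infty$ diffeomorphism $S$, put
\[
A_Sv=(v\circ S)\,S' .
\]
This operator preserves integrals. It is bounded, with bounded inverse, for both $\|\cdot\|$ and $|\cdot|_\beta$.

\begin{lemma}\label{diagonal}
Let $\Phi$ be a $C^\infty$ diffeomorphism and let $\I_0(v)=\sum_{k\ne0}J_{|k|}|c_k(A_\Phi v)|^2$. If $\I\gtrsim\I_0$, then $\psi_n(\beta,x)\lesssim\Psi_n(J,x)$. If $\I\lesssim\I_0$, then $\psi_n(\beta,x)\gtrsim\Psi_n(J,x)$.
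\end{lemma}

\begin{proof}
For every $m$ we have
\[
\|v\|^2\lesssim m^{-2\beta}|v|_\beta^2+\sum_{0<|k|<m}|c_k(A_\Phi v)|^2 .
\]
So the first claim follows from Lemma~\ref{basic}(a), with a diagonal $\K$.

For the second, the functions $v_k=cJ_k^{-1/2}A_\Phi^{-1}\cos(2\pi k\cdot)$, $1\le k<m$, are admissible if $c$ is small. When $J_k=0$ we use an arbitrarily large multiple instead. There is $c'>0$ such that $\|v_k\|^2-\tau|v_k|_\beta^2\gtrsim1/J_k$ whenever $\tau k^{2\beta}\le c'$. Given $\tau$, let $m$ be the least positive integer with $\tau m^{2\beta}>c'$. Then $\tau\gtrsim m^{-2\beta}$, $V(\tau)\gtrsim\sum_{k<m}1/J_k$ and $\Lambda(\tau)\gtrsim\max_{k<m}1/J_k$.
\end{proof}

By Parseval's identity,
\begin{equation}\label{parseval}
\int(H(l+t)-H(l))^2\dd l=\sum_{k\ne0}\frac{\sin^2(\pi kt)}{\pi^2k^2}\,|c_k(v)|^2 .
\end{equation}
With \eqref{arcinfo} and Lemma~\ref{diagonal}, this proves the first assertion of the proposition. If $\nu$ is the Lebesgue measure, then $J_k\asymp k^{-2}\log(1+k)$. The sum and the maximum in $\Psi_n$ then have orders $m^3/\log m$ and $m^2/\log m$. For both $x=1$ and $x=\log n$, the best $m$ has order $(n\log n)^{1/(2\beta+3)}$. \qed

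\subsection{An inequality along chains of arcs}\label{proofkey}

For $v\in\Hb$ with primitive $H$, and a diffeomorphism $S$, put
\[
g_S=H\circ S-H,\qquad\text{so that}\qquad g_S'=A_Sv-v .
\]
We have $g_{S\circ T}=g_S\circ T+g_T$ and $g_{S^{-1}}=-g_S\circ S^{-1}$. So if $\G$ is generated by $T_1,\dots,T_N$, then
\begin{equation}\label{cocycle}
\|g_S\|^2\le C_S\sum_{j=1}^N\|g_{T_j}\|^2\qquad(S\in\G).
\end{equation}
The next proposition is the main step. It recovers $v$ at resolution $\delta$ from finitely many of the $g_S$.

\begin{proposition}\label{key}
Let $\G$ be a group of $C^\infty$ diffeomorphisms, and let $F$ be a finite set that meets the closure of every orbit. Suppose that each $p\in F$ is a zero of order $\mu_p\in\{1,\dots,\mu\}$ of $S_p-\id$, for some $S_p\in\G$. Then there are a finite set $\mathcal S\subset\G$ and a constant $C$ with the following property. For $0<\delta\le1/C$ there is an operator $\K$, from $\mathbb L^2(\Sone)^{\mathcal S}$ to a Hilbert space, such that
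\[
\|\K\|_{\op}^2\le C\delta^{-2\mu},\qquad\|\K\|_{\HS}^2\le C\delta^{-\max(3,2\mu)},
\]
and
\[
\|v\|^2\le C\delta^{2\beta}|v|_\beta^2+\|\K(g_S)_{S\in\mathcal S}\|^2\qquad(v\in\Hb).
\]
\end{proposition}

\begin{proof}
We first fix the data that do not depend on $\delta$. When working near $p\in F$, we take $p$ as the origin and write $\gamma=\mu_p-1$. On each side of $p$, one of $S_p^{\pm1}$ moves nearby points towards $p$. On the right, this map has the form
\[
S(x)=x-ax^{\gamma+1}+O(x^{\gamma+2}),\qquad a>0 .
\]
With $\epsilon=a/4$, choose $y>0$ so small that
\begin{equation}\label{contract}
0<S(x)<x\quad\text{and}\quad0<S'(x)\le1-2\epsilon x^\gamma\qquad(0<x\le y).
\end{equation}
We take the same $y$ for all $p$ and for the mirror conditions on the left.

Every orbit meets the open set $O=\bigcup_{p\in F}(p-y,p+y)$. By compactness there is a finite set $\mathcal S\subset\G$, containing all the $S_p^{\pm1}$, such that the sets $S^{-1}(O)$, $S\in\mathcal S$, cover $\Sone$. Fix $b\ge2$ with $b^{-1/2}\le S'\le b^{1/2}$ for all $S\in\mathcal S$, and fix an integer $q\ge\beta$. From now on $\delta$ is small, constants do not depend on $\delta$ or $v$, and $\eta=\delta^\beta|v|_\beta$.

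\medskip\noindent\emph{1. Local polynomial approximation.}
Let $I_x=[x-b\delta,x+b\delta]$. Let $P_x$ be the projection of $v$ in $\mathbb L^2(I_x)$ on the polynomials of degree less than $q$, and put $e(x)^2=\delta^{-1}\int_{I_x}(v-P_x)^2$. Write $v=v_1+v_2$, where $v_1$ carries the frequencies $|k|\le1/\delta$. Comparing $P_x$ with a Taylor polynomial of $v_1$ gives
\[
\delta e(x)^2\lesssim\int_{I_x}\big(\delta^{2q}(v_1^{(q)})^2+v_2^2\big).
\]
The integral of the same function over $\Sone$ is $\lesssim\eta^2$. Hence
\begin{equation}\label{local}
\|e\|\lesssim\eta,\qquad\int_{I_x}(v-P_x)^2\lesssim\eta^2\quad\text{for every }x .
\end{equation}

\medskip\noindent\emph{2. Smoothing almost commutes with $A_S$.}
Let $\chi$ be a smooth function supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,2q+\mu$. Put
\[
\chi_\delta=\delta^{-1}\chi(\cdot/\delta),\qquad u=\chi_\delta*v,\qquad z_S=\chi_\delta'*g_S .
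\]
In the Fourier basis one sees that $\|u-v\|\lesssim\eta$. Let $\omega_S(x)=\sup_{I_x}|S'-1|$. We claim that for $S\in\mathcal S$,
\begin{equation}\label{commutator}
|A_Su-u-z_S|(x)\lesssim\omega_S(x)\,e(S(x))+\delta^\mu\eta .
\end{equation}
Since $u+z_S=\chi_\delta*A_Sv$, the left side is the absolute value of
\[
\int\Big(S'(x)\chi_\delta(S(x)-S(t))-\chi_\delta(x-t)\Big)\,v(S(t))\,S'(t)\dd t .
\]
The bracket vanishes unless $|t-x|\le\sqrt b\,\delta$, and in that case $S(t)\in I_{S(x)}$. For such $t$ we have $|S(x)-S(t)-(x-t)|\le\omega_S(x)|x-t|$, so the bracket is $O(\omega_S(x)/\delta)$.

Write $v=(v-P)+P$ with $P=P_{S(x)}$. The first part contributes $O(\omega_S(x)e(S(x)))$. Because $\chi_\delta*P=P$, the second contributes $(A_SP-\chi_\delta*A_SP)(x)$. By equivalence of norms on polynomials, $P$ and all its derivatives are $O(\delta^{-q}\|v\|_\infty)$ on $I_{S(x)}$. Taylor's formula and the vanishing moments then bound the second contribution by $O(\delta^{q+\mu}\|v\|_\infty)$. This is $O(\delta^\mu\eta)$ by \eqref{embed}, which proves \eqref{commutator}.

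From \eqref{local} and \eqref{commutator} we obtain
\begin{equation}\label{unweighted}
\|A_Su-u\|\lesssim\|z_S\|+\eta\qquad(S\in\mathcal S).
\end{equation}
For $S=S_p^{\pm1}$ we have $\omega_S(x)\lesssim|x|^\gamma$ when $\delta\le|x|\le y$. This gives the stronger bound
\begin{equation}\label{weighted}
\int_{\delta\le|x|\le y}\frac{(A_Su-u)^2}{|x|^{2\gamma}}\lesssim\int_{\delta\le|x|\le y}\frac{z_S^2}{|x|^{2\gamma}}+\eta^2 .
\end{equation}

\medskip\noindent\emph{3. A Hardy-type inequality near $p$.}
Let $S$ be as in \eqref{contract} and let $w=A_Su-u$. On $[\delta,y]$,
\[
u^2\le(1+\epsilon x^\gamma)(A_Su)^2+Cx^{-\gamma}w^2,\qquad(1+\epsilon x^\gamma)S'(x)\le1-\epsilon x^\gamma .
\]
Multiply the first inequality by $x^{-\gamma}$ and integrate. Using $0\le x^{-\gamma}-\epsilon\le S(x)^{-\gamma}-\epsilon$ and changing variables, we get
\begin{align*}
\int_\delta^yx^{-\gamma}u^2
&\le\int_\delta^y(x^{-\gamma}-\epsilon)\,u(S(x))^2S'(x)\dd x+C\int_\delta^yx^{-2\gamma}w^2\\
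&\le\int_{S(\delta)}^y(x^{-\gamma}-\epsilon)\,u^2+C\int_\delta^yx^{-2\gamma}w^2 .
\end{align*}
Therefore
\[
\epsilon\int_\delta^yu^2\le\int_{S(\delta)}^\delta x^{-\gamma}u^2+C\int_\delta^yx^{-2\gamma}w^2 .
\]
Now $S(\delta)\asymp\delta$ and $\delta-S(\delta)\lesssim\delta^{\gamma+1}$. Also $\delta\sup_{|x|\le\delta}u^2\lesssim\int_{-2\delta}^{2\delta}v^2$. The same argument applies on the left of $p$. With \eqref{weighted}, this yields
\begin{equation}\label{hardy}
\int_{-y}^yu^2\lesssim\int_{-2\delta}^{2\delta}v^2+\sum_{S=S_p^{\pm1}}\int_{\delta\le|x|\le y}\frac{z_S^2}{|x|^{2\gamma}}+\eta^2 .
\end{equation}

\medskip\noindent\emph{4. The innermost interval.}
Keep $S$ as in \eqref{contract}. For $\phi\in\mathbb L^2(I_0)$ and $x\in[\delta,2\delta]$, put $B\phi(x)=\int_x^{S(x)}\phi$. Then $Bv=g_S$ on $[\delta,2\delta]$. Since $x-S(x)\lesssim\delta^{\mu_p}$ there, the Cauchy--Schwarz inequality and Fubini's theorem give
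\[
\|B\phi\|_{\mathbb L^2[\delta,2\delta]}\lesssim\delta^{\mu_p}\|\phi\|_{\mathbb L^2(I_0)} .
\]
On polynomials of degree less than $q$, the reverse inequality also holds for small $\delta$. Indeed, let $\phi=P(\cdot/\delta)$. As $\delta\to0$, the function $t\mapsto\delta^{-\mu_p}B\phi(\delta t)$ converges uniformly on $[1,2]$ to
\[
-at^{\mu_p}P(t)\quad\text{if }\mu_p\ge2,\qquad\qquad\int_t^{(1-a)t}P\quad\text{if }\mu_p=1 .
\]
In the second case $0<a<1$. Both limits are thus injective linear functions of $P$, which ranges over a space of fixed finite dimension. This proves the reverse inequality.

Let $\mathsf E_p$ be the orthogonal projection of $\mathbb L^2(\Sone)$ on the image of these polynomials under $B$, extended by zero. Its rank is at most $q$. Since $BP_0=\mathsf E_pg_S-\mathsf E_pB(v-P_0)$, the two inequalities and \eqref{local} give
\begin{equation}\label{core}
\int_{-2\delta}^{2\delta}v^2\lesssim\delta^{-2\mu_p}\|\mathsf E_pg_S\|^2+\eta^2 .
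\end{equation}

\medskip\noindent\emph{5. Conclusion.}
On $S^{-1}(O)$, write $u=A_Su-(A_Su-u)$ and use \eqref{unweighted}. These sets cover the circle, so
\[
\|v\|^2\lesssim\|u\|^2+\eta^2\lesssim\int_Ou^2+\sum_{S\in\mathcal S}\|z_S\|^2+\eta^2 .
\]
Insert \eqref{hardy} and \eqref{core}. We obtain the required inequality, with $\K$ made of a fixed number of constant multiples of the three operators below. The bounds hold up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Operator & $\|\cdot\|_{\op}^2$ & $\|\cdot\|_{\HS}^2$\\
\hline
$g\mapsto\chi_\delta'*g$ & $\delta^{-2}$ & $\delta^{-3}$\\
$g\mapsto|x|^{-\gamma}\mathbf 1_{\{\delta\le|x|\le y\}}\,\chi_\delta'*g$ & $\delta^{-2\gamma-2}$ & $\delta^{-3}\int_\delta^yx^{-2\gamma}\dd x$\\
$g\mapsto\delta^{-\mu_p}\mathsf E_pg$ & $\delta^{-2\mu_p}$ & $\delta^{-2\mu_p}$\\
\hline
\end{tabular}
\end{center}
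As $\gamma=\mu_p-1$ is an integer, $\delta^{-3}\int_\delta^yx^{-2\gamma}\dd x\lesssim\delta^{-\max(3,2\mu_p)}$. This completes the proof.
\end{proof}

\subsection{Proofs of the results on rules}\label{proofmain}

We use three known facts about circle diffeomorphisms.
\begin{enumerate}
\item[(D1)] Let a finitely generated group of $C^\infty$ diffeomorphisms preserve no probability measure. Then it has a unique minimal set, contained in the closure of every orbit, and some element has a hyperbolic fixed point in that set. See Sacksteder (1965), Deroin, Kleptsyn \& Navas (2007), and Navas (2011, Sections 2.1 and 3.2).
\item[(D2)] A $C^2$ diffeomorphism with irrational rotation number has all its orbits dense. This is Denjoy's theorem; see Navas (2011, Section 3.1).
\item[(D3)] Finitely many commuting $C^\infty$ diffeomorphisms with a Diophantine vector of rotation numbers are conjugated to rotations by one $C^\infty$ diffeomorphism. This is due to Herman (1979) and Yoccoz (1984) for one map, and to Fayad \& Khanin (2009) in general.
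\end{enumerate}

\subsubsection{Proof of Theorem~\ref{dichotomy}}

Let $T_1,T_2,\dots$ be independent copies of $T$. Almost surely they are dense in the support of the law of $T$ for the uniform topology, so no probability measure is invariant under all of them. The sets of probability measures invariant under $T_1,\dots,T_N$ are compact and decrease with $N$. Hence, almost surely, one of them is empty.

For such $T_1,\dots,T_N$, (D1) allows us to apply Proposition~\ref{key} with a single point $p$ and $\mu=1$. With \eqref{cocycle}, we see that almost surely there is an integer $m$ such that
\begin{equation}\label{random}
\|v\|^2\le m\delta^{2\beta}|v|_\beta^2+m\delta^{-2}\sum_{j=1}^m\|g_{T_j}\|^2\qquad\text{for all }v\in\Hb\text{ and }\delta\le1/m .
\end{equation}
For fixed $m$, this is a closed condition on $(T_1,\dots,T_m)$, so it defines an event. For some nonrandom $m$ this event has probability $p_0>0$. Integrating \eqref{random} over it gives
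\[
\|v\|^2\le m\delta^{2\beta}|v|_\beta^2+m^2p_0^{-1}\delta^{-2}\,\E\|g_T\|^2 .
\]
By (B) and \eqref{arcinfo}, $\E\|g_T\|^2\lesssim\I(v)$. So $\Lambda(m\delta^{2\beta})\lesssim\delta^{-2}$, and $V(m\delta^{2\beta})\lesssim\delta^{-3}$ by Lemma~\ref{basic}(b). The choice $\delta\asymp n^{-1/(2\beta+3)}$ proves the upper bound.

Under the additional assumptions, take $H$ of mean zero. Then
\[
\I(v)\lesssim\|H\|^2\asymp\sum_{k\neq0}k^{-2}|c_k(v)|^2 .
\]
Lemma~\ref{diagonal} with $J_k=k^{-2}$ gives $r_n(\beta)\gtrsim n^{-2\beta/(2\beta+3)}$. This last argument does not use the absence of an invariant measure. \qed

\subsubsection{Proof of Theorem~\ref{classification}}

A finite orbit carries an invariant probability measure, so the four cases are exclusive and exhaustive. The $T_j$ are finitely many and have no fixed points. Thus $\ell$ is bounded away from $0$ and $1$, $U$ has a bounded density, and
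\begin{equation}\label{finiteinfo}
\I(v)\asymp\sum_{j=1}^N\|g_{T_j}\|^2 .
\end{equation}
In particular $r_n(\beta)\gtrsim n^{-2\beta/(2\beta+3)}$ in all cases. Case (i) follows from Theorem~\ref{dichotomy}.

\medskip\noindent\emph{Case (ii), upper bound.}
Let $F$ be the set of points with a finite orbit, and let $\G_0$ be the stabilizer of one point $p_*\in F$. It has finite index, so it is not trivial. An orientation-preserving homeomorphism with a fixed point fixes all its periodic points. Hence $F$ is exactly the set of common fixed points of $\G_0$. By analyticity, $F$ is finite and all the $\mu_p$ are finite.

Cut the circle at $p_*$. Then $\G_0$ acts on a closed interval by increasing homeomorphisms, and the supremum of each $\G_0$-orbit is a common fixed point. So $F$ meets the closure of every orbit. Proposition~\ref{key}, together with \eqref{cocycle}, \eqref{finiteinfo} and Lemma~\ref{basic}(a), gives for small $\delta$
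\[
\psi_n(\beta,x)\lesssim\delta^{2\beta}+\frac{\delta^{-\max(3,2\mu)}+x\delta^{-2\mu}}n .
\]
Optimizing $\delta$ for $x=1$ and $x=\log n$ gives the upper bounds. This settles the case $\mu=1$.

\medskip\noindent\emph{Case (ii), lower bound.}
Take $p\in F$ with $\mu_p=\mu$. Write its orbit as $\{R_1(p),\dots,R_s(p)\}$, with $R_i\in\G$ and the points distinct. Let $H_0$ be a fixed smooth bump, rescaled to have height $1$ and width $\delta$ around $p$. Put
\[
H=\sum_{i=1}^sH_0\circ R_i^{-1},\qquad v=H' .
\]
For small $\delta$ the summands have disjoint supports. So $\|v\|^2\asymp\delta^{-1}$ and $|v|_\beta^2\lesssim\delta^{-1-2\beta}$.

The function $g_{T_j}$ vanishes outside an $O(\delta)$-neighborhood of the orbit. If $T_j(R_i(p))=R_{i'}(p)$, then near $p$
\[
g_{T_j}\circ R_i=H_0\circ S-H_0,\qquad S=R_{i'}^{-1}\circ T_j\circ R_i .
\]
This $S\in\G$ fixes $p$, so $|S(t)-t|\lesssim|t-p|^\mu$. Hence $|g_{T_j}|\lesssim\delta^{\mu-1}$ and $\I(v)\lesssim\delta^{2\mu-1}$. After normalizing $v$, we get $\Lambda(c\delta^{2\beta})\gtrsim\delta^{-2\mu}$ for a small constant $c$. In other words, $\Lambda(\tau)\gtrsim\tau^{-\mu/\beta}$ for small $\tau$. It follows that $\psi_n(\beta,x)\gtrsim(x/n)^{\beta/(\beta+\mu)}$ for $1\le x\le n$.

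\medskip\noindent\emph{Case (iii).}
The invariant measure has no atoms, since its atoms of maximal mass would form a finite invariant set. Its distribution function modulo $1$ is therefore a continuous monotone map $\Theta$ of the circle. It satisfies $\Theta\circ S=\Theta+\alpha(S)$ for $S\in\G$, where $\alpha(S)$ is the rotation number.

Suppose that all the $\alpha_j=\alpha(T_j)$ were rational. Then the kernel of the homomorphism $\alpha$ would have finite index. All but countably many fibers of $\Theta$ are single points, and the kernel fixes these points. They would have finite orbits, which is excluded.

So some $\alpha_j$ is irrational. By (D2) the invariant measure has full support, and $\Theta$ is a homeomorphism that conjugates $\G$ to a group of rotations. In particular the $T_j$ commute.

If $\alpha$ is Diophantine, (D3) gives a $C^\infty$ diffeomorphism $\Phi$ with $T_j(\Phi(t))=\Phi(t+\alpha_j)$ for all $j$. Change variables in \eqref{finiteinfo}, and apply \eqref{parseval} to $H\circ\Phi$, whose derivative is $A_\Phi v$. This gives
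\[
\I(v)\asymp\sum_{k\ne0}\frac{d_{|k|}^2}{k^2}\,|c_k(A_\Phi v)|^2 ,
\]
and Lemma~\ref{diagonal} concludes.

\medskip\noindent\emph{Case (iv).}
Let $H=\sum_{S\in\G}H_0\circ S$, where $H_0\ge0$ is a smooth bump with small support. Then $H$ is invariant and not constant, so $H'\ne0$ and $\I(H')=0$. Thus $f$ is not identifiable, and $\Lambda(\tau)=\infty$ for small $\tau$. With Lemma~\ref{basic}(c), this gives the claim. \qed

\subsubsection{Proof of Corollary~\ref{arithmetic}}

Let $\alpha$ be badly approximable, and put $Z(m,r)=\#\{1\le k\le m:d_k\le r\}$. The points $k\alpha$, $0\le k\le m$, are $cm^{-1/N}$-separated in $\mathbb R^N/\mathbb Z^N$. So $Z(m,r)=0$ for $r<cm^{-1/N}$, and $Z(m,r)\le Cmr^N$ for all $r$.

When $1/r$ is an integer, the pigeonhole principle gives $Z(m,r)\ge mr^N-1$. If also $mr^N\ge4$, at least $mr^N/4$ of the integers counted by $Z(m,r)$ exceed $m/(2C)$.

Now use $d_k^{-2}\asymp\sum_rr^{-2}\mathbf 1_{\{d_k\le r\}}$, where $r$ runs through $1,\frac12,\frac14,\dots$. For large $m$ we obtain
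\[
\sum_{k\le m}\frac{k^2}{d_k^2}\asymp m^3\sum_{r\ge m^{-1/N}}r^{N-2}\asymp
\begin{cases}
m^4&\text{if }N=1,\\
m^3\log m&\text{if }N=2,\\
m^3&\text{if }N\ge3,
\end{cases}
\qquad
\max_{k\le m}\frac{k^2}{d_k^2}\asymp m^{2+2/N}.
\]
Minimizing over $m$ in $\Psi_n(J,1)$ and $\Psi_n(J,\log n)$ gives the table.

Finally let $N=1$. If $s>\mu(\alpha)$, the points $k\alpha$, $0\le k\le m$, are $cm^{1-s}$-separated. So $\sum_{k\le m}k^2/d_k^2\lesssim m^{2s}$, and $r_n(\beta)\lesssim n^{-\beta/(\beta+s)}$.

If $0<s<\mu(\alpha)$, there are infinitely many $k$ with $1/J_k\ge k^{2s}$. For each of them, $\Psi_n(J,1)\ge\min(k^{-2\beta},k^{2s}/n)$. Taking $n=\lfloor k^{2\beta+2s}\rfloor$ gives $r_n(\beta)\gtrsim n^{-\beta/(\beta+s)}$ along a subsequence. Letting $s$ tend to $\mu(\alpha)$ from both sides completes the proof. \qed

\section*{Bibliography}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
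\item Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. \emph{Math. Methods Statist.} 8, 285--298.
\item Brown, L. D., \& Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.
\item Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.
\item De Canditiis, D., \& Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. \emph{Scand. J. Statist.} 33, 293--306.
\item Deroin, B., Kleptsyn, V., \& Navas, A. (2007). Sur la dynamique unidimensionnelle en r\'egularit\'e interm\'ediaire. \emph{Acta Math.} 199, 199--262.
\item Donoho, D. L., Liu, R. C., \& MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
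\item Fayad, B., \& Khanin, K. (2009). Smooth linearization of commuting circle diffeomorphisms. \emph{Ann. of Math.} 170, 961--980.
\item Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Goldenshluger, A., \& Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
\item Groeneboom, P., \& Jongbloed, G. (2014). \emph{Nonparametric Estimation under Shape Constraints}. Cambridge University Press.
\item Groeneboom, P., \& Ketelaars, T. (2011). Estimators for the interval censoring problem. \emph{Electron. J. Stat.} 5, 1797--1845.
\item Herman, M. R. (1979). Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. \emph{Publ. Math. IH\'ES} 49, 5--233.
\item Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.} 6, 280--289.
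\item Johnstone, I. M., \& Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32, 1781--1804.
\item Juditsky, A., \& Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 1603--1629.
\item Klein, T., \& Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 1060--1077.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Navas, A. (2011). \emph{Groups of Circle Diffeomorphisms}. University of Chicago Press.
\item Pathak, R., Wainwright, M. J., \& Xiao, L. (2023). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. arXiv:2303.12613.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
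\item Polyanskiy, Y., \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Sacksteder, R. (1965). Foliations and pseudogroups. \emph{Amer. J. Math.} 87, 79--102.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Yoccoz, J.-C. (1984). Conjugaison diff\'erentiable des diff\'eomorphismes du cercle dont le nombre de rotation v\'erifie une condition diophantienne. \emph{Ann. Sci. \'Ecole Norm. Sup.} 17, 333--359.
\end{list}}

\end{document}
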